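# An Approximation Scheme for Sequential Sensing Decisions with a Revealing Reset of Bounded Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that monitors a changing environment must weigh the price of sensing against the damage of noticing a change late. When changes are correlated with each other and with free observations, sensing also affects what the agent can predict later, and greedy decisions need not be optimal.

We show that repeated improvement of a greedy algorithm approaches the cost $V$ of the best fully adaptive policy. We assume that free observations do not depend on the agent's actions, that every action except idling costs at least 1, and that the posterior can be sampled. We also assume a *reset* action, of cost at most $\kappa$, that reveals the past and puts the agent in its best state. Our algorithm has expected cost at most $(1+\epsilon)V+\epsilon$. For fixed $\kappa$ and $\epsilon$, its running time is a polynomial, of very large degree, in the horizon, the number of actions and the largest step cost. The hidden state space enters only through the sampler, and no mixing, observability or discounting is needed.

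This gives an approximation scheme for monitoring a fixed number of objects that keep change logs, under any hidden Markov model. If the number of objects grows, or sensing returns only one bit, even constant-factor approximation is NP-hard in general.

## 1 Introduction

A crawler, a cache or a medical monitor pays for each look at the world, and also pays for each moment in which its information is out of date. It usually receives some evidence for free, such as a news feed or a patient's symptoms. It must decide from this evidence when to sense and what to sense.

Hajishirzi *et al.* [2009] cast this problem as a Partially Observable Markov Decision Process (POMDP). They showed that a greedy rule is optimal for one object with independent changes and no side information. With further hidden or observed variables, their guarantees compare only with restricted policies that ignore future observations. Their evidence for closeness to the true optimum is experimental. They left open unconstrained dependence between objects, as well as actions that do more than sense. General POMDP methods cannot fill this gap, since POMDPs are hard even to approximate [Lusena *et al.*, 2001].

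In this paper we compete with the true optimum under arbitrary hidden dynamics, given a posterior sampler. The main structural assumption comes from their single-object model: one action of bounded cost brings the agent completely up to date. Fetching the revision histories of a few Wikipedia pages is such an action. The agent may also have noisy sensors and actions that repair or move, provided that they are paid, do not affect the free observations, and never lead to a state better than the one after a reset.

Our main contribution is an approximation scheme for this class (Theorem 2.1). First (Section 3), we give a greedy algorithm with a constant ratio. Second (Section 4), we define short *detours* from a given algorithm and show that they recover a fixed part of the excess cost in its guarantee. Third (Section 5), we show that a number of improvement rounds independent of the horizon suffices. Finally (Section 6), we show that both the bounded cost of the reset and the information it returns are needed.

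The difficulty lies in rare events. A hidden event may start a long and expensive period. What it is worth to learn of this event depends on the optimal cost of that period, which may contain rare events of its own. A short lookahead does not see these costs, and there may be exponentially many beliefs even immediately after a reset.

Related problems have been studied under stronger assumptions. Work on crawling treats independent Poisson pages [Azar *et al.*, 2018], recently with noisy change signals [Busa-Fekete *et al.*, 2025]. Krause and Guestrin [2009] select observations optimally in chains, where an observation separates the past from the future. Golowich *et al.* [2022] plan in quasi-polynomial time when every observation is informative about the hidden state. Sparse sampling [Kearns *et al.*, 2002] is independent of the state space but exponential in the horizon.

The closest approximation schemes concern information that the agent cannot influence. Chen and Goldberg [2018] solve optimal stopping from a simulator, and Chen [2021] extends this to a constant number of stops. Cetin *et al.* [2025] solve packing problems over $T$ steps with error $\epsilon T$. In our problem the actions determine the information, their number is unbounded, and the optimal cost may be far below $\epsilon T$. We know of no earlier approximation scheme for this setting, even for one object.

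We use several earlier ideas. Our greedy algorithm balances costs as in [Levi *et al.*, 2007; Ma and Tzamos, 2023]. Improving a simulated policy is the idea of rollout [Bertsekas *et al.*, 1997], and doing so with small probability comes from conservative policy iteration [Kakade and Langford, 2002]. Our planner uses a weighted form of the Chen–Goldberg expansion. The new ingredients are the detours and the proof that they improve the ratio at a rate independent of the horizon and the dynamics.

## 2 Sequential Sensing Decisions

The *world* is a finite-valued random sequence $W=(W_1,\dots,W_{T+1})$ with an arbitrary joint distribution. Its last component holds whatever is never revealed. There is also a *controlled state* $c_t$, which starts at a special value *fresh*.

At step $t$ the agent receives a free observation $o_t$, which is a function of $W_{1:t}$. It then chooses an action $a$ from a finite set $\mathcal A$. The result of the action and the new state $c_t$ are functions of $(W_{1:t},c_{t-1},a)$. The agent incurs a cost $\ell_t(W,c_{t-1},a)\in[0,L]$, which it does not observe. Here $L$ is an integer. The action *idle* returns no result, and all other actions are called *paid*.

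The run ends at a *horizon* $\tau\le T+1$, after $o_\tau$ and before any action at step $\tau$. Whether $\tau=t$ is determined by the free observations up to $t$, and possibly by visible coins that are independent of $W$. A fixed deadline is one example. A geometric horizon represents discounting.

We make three assumptions.

- **(A1)** A step with a paid action costs at least 1.
- **(A2)** A step with the paid action *reset* costs at most $\kappa$, returns $W_{1:t}$, and makes the state fresh.
- **(A3)** For every horizon, an agent that knows $W_{1:t}$ has no larger optimal future cost from the fresh state than from any other state reachable at time $t$.

A *sampler* takes a history of positive probability and draws $W$ from the posterior. We count a call to the sampler, or to one of the functions above, as one operation.

**Theorem 2.1** *Assume (A1)–(A3) and access to a sampler. Let $V$ be the least expected cost of any adaptive policy, and let $N=T+L+|\mathcal A|$. For every $\epsilon\in(0,1]$ there is a randomized algorithm with expected cost at most $(1+\epsilon)V+\epsilon$ that uses $N^{\mathrm{poly}(\kappa/\epsilon)}$ operations.*

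We now express change detection in this model. Following Hajishirzi *et al.* [2009], let $G_i^t$ indicate that object $i\in\{1,\dots,n\}$ changes at time $t$. An object is *stale* if it has changed since it was last sensed. An action senses a set $S$ of objects. Sensing earns $r>0$ for a stale object and $e<0$ otherwise, and leaving an object stale earns $p<0$.

Let $d_i^t$ indicate that object $i$ is stale after step $t$. These bits form the controlled state. With the convention $G_i^\tau=1$, define

$$\ell_t=|S|+\frac1{|e|}\sum_i d_i^t\big(|p|+(r-e)G_i^{t+1}\big).\tag{1}$$

Object $i$ is sensed successfully $\sum_{t<\tau}(G_i^t-d_i^tG_i^{t+1})$ times. The total reward is therefore $(r-e)\sum_{i,\,t<\tau}G_i^t-|e|\sum_{t<\tau}\ell_t$, so maximizing reward is the same as minimizing (1).

**Corollary 2.2** *Fix $n,\epsilon,r,e,p$. For the cost (1), expected cost at most $(1+\epsilon)V+\epsilon$ is achievable in expected time polynomial in $T$ and the size of the model, in each of these cases:*

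1. *An arbitrary, explicitly given hidden Markov model (HMM) generates the changes and the free observations, and sensing object $i$ returns its log $G_i^{1:t}$.*
2. *The tuples $(G_1^t,\dots,G_n^t,o_t)$ are independent over time, and sensing returns only whether the object is stale.*

PROOF Let $W_t=(G_1^t,\dots,G_n^t,o_t)$, and let reset sense all objects, so that $\kappa=n$. A fresh agent that knows $W_{1:t}$ can imitate any other agent and is stale on a subset of its objects. This gives (A3). Forward filtering and backward sampling provide the sampler.

In case 2 a reset does not return $W_{1:t}$. However, the past has no effect after a reset, so the agent can draw the missing values from their posterior and treat them as true. Its histories and expected costs are then the same as if the values had been returned. ■

Case 2 includes the multiple-object model of Hajishirzi *et al.* In case 1 the hidden state is never revealed. The same imitation argument gives (A3) for a mobile sensor that pays for travel, when the price of a reset includes its next move.

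Our algorithm calls itself on parts of a run. An *instance* therefore consists of a start time $s$, a known prefix $W_{1:s}$ and a horizon, and it begins in the fresh state. Within an instance, let $V_t$ be the optimal expected cost after step $t$ for a fresh agent that knows $W_{1:t}$. Thus $V=V_s$ and $V_\tau=0$.

Let $\mathcal H_t$ consist of $W_{1:t}$ and all coins tossed through step $t$. Stopping times refer to $\mathcal H$ and are capped at $\tau$. An *epoch* runs from the start or a reset to the next reset or $\tau$.

**Lemma 2.3** *Let $x\le x'$ be stopping times, and take expectations given $\mathcal H_x$.*

*(a) An optimal policy started fresh at $x$ has expected cost at most $V_x-EV_{x'}$ in $(x,x']$. In particular, $V_t$ is a supermartingale.*

*(b) Suppose that an agent recognizes time $x'$ and resets then, unless $x'=\tau$. Its expected cost in $(x,x']$ is at least $V_x-EV_{x'}$.*

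PROOF By (A3), any agent's expected cost after a stopping time $z$, given $\mathcal H_z$, is at least $V_z$. For (a), apply this at $x'$. For (b), apply it at $x$ to the agent that switches to an optimal policy after $x'$. ■

## 3 A Greedy Algorithm

Consider an observer with some information about the world, and a quantity $Z\in[0,L]$. To test an *alarm on $Z$*, the observer draws $L$ independent posterior samples of $Z$. For each sample it tosses a coin whose heads probability is the sampled value divided by $L$. The alarm *rings* if any coin shows heads.

**Lemma 3.1** *Suppose that an observer tests alarms on quantities $Z_t$ until one rings or it decides to stop. Starting from any history,*

$$E\sum_{t\text{ tested, no ring}}Z_t\ \le\ \Pr(\text{ring})\ \le\ E\sum_{t\text{ tested}}Z_t .$$

PROOF If $Z_t$ has posterior mean $z$, the test rings with probability $h=1-(1-z/L)^L$, independently of the true $Z_t$. We have $h\le z$. Also $(1-h)(1+z)\le\exp(-z)(1+z)\le1$, so $(1-h)z\le h$. Sum both inequalities over the tested steps. ■

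> PROCEDURE GREEDY
>
> At each step, test an alarm on the cost of idling at that step.
> **If** it rings **then** *reset*, **else** *idle*.

*Figure 1: The starting algorithm.*

**Proposition 3.2** *On every instance, GREEDY has expected cost at most $(1+\kappa)V$.*

PROOF Consider an epoch $(x,x']$, and let $h$ be the probability that it ends with a ring. By Lemma 3.1 its expected cost is at most $(1+\kappa)h$.

Run an optimal policy from $x$ in the same world, and let $\theta$ be the time of its first paid action, or $\infty$ if there is none. Before $\theta$ the two agents have the same costs and information. By Lemma 3.1, the optimal policy's expected idle cost in $(x,x']$ is at least the probability of a ring before $\theta$. It also pays at least 1 if $\theta\le x'$. Hence $h\le V_x-EV_{x'}$ by Lemma 2.3(a). These differences sum to $V$ over the epochs. ■

## 4 Detours from a Given Algorithm

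We fix the parameters

$$M=\lceil4\kappa/\epsilon\rceil,\qquad K=4M^4,\qquad D=104M^9+1 .$$

We often use $1+\kappa\le M/2$. An algorithm is *safe* if it has two properties:

- Each epoch contains at most $M$ paid actions other than its final reset.
- Given its history at the end of any step, the expected cost of the later steps strictly before its next reset (or $\tau$) is at most $M$.

An algorithm is *$\rho$-good* if it is safe and has expected cost at most $(1+\rho)V+\epsilon$ on every instance. GREEDY is $\kappa$-good by Lemma 3.1 and Proposition 3.2.

Throughout this section, ALG is $\rho$-good for some $\rho\in[\epsilon,\kappa]$. We call its run on the given instance the *baseline* $B$, and write $C_B$ for its expected cost. We keep tossing the coins of $B$ even when the agent is not following it. After any reset, the agent can therefore reconstruct the whole run of $B$ so far.

A detour (Figure 2) begins at a time $u$ that is the start or a common reset of the agent and $B$. It first follows a *plan*, which is any rule for proposing actions, for at most $D$ paid actions. It then uses new runs of ALG as a *bridge* back to $B$.

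> PROCEDURE DETOUR($u$, plan)
>
> *Plan phase.* For $t=u+1,u+2,\dots$:
>
> 1. Let the plan propose an action $a$.
> 2. (Guard) If $a\ne$ *reset*, test an alarm on the cost of $a$ divided by $M$. Replace $a$ by *reset* if it rings, or if $a$ is paid and $M$ paid actions were executed since the last reset.
> 3. (Exit) Test an alarm on $\mathbf 1[B\text{ resets at }t]/D$. If it rings, or $a$ would be the $D$-th paid action of this detour, then *reset*, set $v=t$ and leave this phase. Otherwise execute $a$.
>
> *Bridge phase.* Set $x=v$. While $B$ did not reset at $x$:
>
> 4. (Clock) At each step after $x$, test an alarm on $1/K$ times that step's cost for a simulated GREEDY started at $x$. Condition only on $W_{1:x}$ and the free observations. Let $\zeta$ be the time of the first ring, or $\tau$.
> 5. Let $\nu$ be the earlier of $\zeta$ and the time of the next paid action of $B$.
> 6. In the steps before $\nu$, run ALG with new coins on the instance $(x,W_{1:x},\zeta)$. *Reset* at $\nu$ and set $x=\nu$.

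*Figure 2: A detour. Both phases stop if the horizon is reached.*

Step 5 can be implemented because, until its next paid action, $B$ sees only free observations and coins. For the same reason, $\zeta$ and $\nu$ are valid horizons.

The detour ends at the first time $b\ge v$ at which $B$ resets, or at $b=\tau$. If the plan phase reaches the horizon, we set $v=b=\tau$. The *gain* of the detour is the cost of $B$ in $(u,b]$ minus the cost of the agent in $(u,b]$.

We first show that a bridge is almost as efficient as ALG. We then show that a suitable sequence of detours has a strictly better guarantee than ALG. Last, we show that a nearly best detour can be computed.

**Lemma 4.1** *Let $\Delta=V_v-E[V_b\mid\mathcal H_v]$. Given $\mathcal H_v$, the bridge has expected cost at most $(1+\rho+M^2/K)\Delta+3M^2K$.*

PROOF Deferred to the appendix. ■

Let the *ideal plan* propose the actions of an optimal policy, restarted after every reset. Let the *chain* be the agent that takes a detour with this plan at the start, and again whenever a detour ends. The chain is used only in the analysis.

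**Theorem 4.2** *If ALG is $\rho$-good with $\epsilon\le\rho\le\kappa$, the expected cost of the chain satisfies*

$$C_{\rm chain}\le\Big(1+\rho-\frac1{8M^2}\Big)V+\frac\epsilon2 .$$

PROOF Summing over detours, put $\Delta_1=E\sum(V_u-V_v)$ and $\Delta_2=E\sum(V_v-V_b)$. Both are nonnegative, and $\Delta_1+\Delta_2=V$. Let $X$ be the expected number of exits in step 3. Let $Q$ be the expected number of paid actions in plan phases, including exits.

*Cost of the plan phases.* Apply Lemma 2.3(a) to each epoch of a plan phase. It shows that all proposals together, including those that were replaced, have expected cost at most $\Delta_1$. By Lemma 3.1 the guard rings at most $\Delta_1/M$ times in expectation. By (A1) the same bound holds for the guard's counting rule. The plan phases therefore cost at most

$$(1+2\kappa/M)\Delta_1+\kappa X.\tag{2}$$

Every paid action comes from a paid proposal, a ring of the guard, or an exit. Hence

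$$Q\le\tfrac32\Delta_1+X.\tag{3}$$

*Number of exits.* The exit alarm rings at most $C_B/D$ times in expectation, since each reset of $B$ costs at least 1. Every other exit completes $D$ paid actions. Thus $DX\le Q+C_B$. Using (3) and $C_B\le(1+\kappa)V+\epsilon$, we obtain

$$X\le\frac{MV+\epsilon}{D-1}.\tag{4}$$

*Share of the bridges.* The central claim is

$$\Delta_2\le2MQ.\tag{5}$$

Fix an epoch $(x,x']$ of $B$. Bridges end when $B$ resets, so the chain is in a plan phase just after $x$. Let $\theta$ be the time of its first paid action in $(x,x')$, and let $v'$ be the time of its exit in $(x,x')$. Set either time to $x'$ if there is no such event. Then $\theta\le v'$, and this epoch contributes $E[V_{v'}-V_{x'}]$ to $\Delta_2$. By both parts of Lemma 2.3,

$$E[V_{v'}-V_{x'}]\le E[V_\theta-V_{x'}]\le E[\text{cost of }B\text{ in }(\theta,x']].$$

Until it acts at $\theta$, the chain knows only functions of $W_{1:x}$, the free observations and coins. So the event $\{\theta=t<x'\}$ is determined by the history of $B$ through step $t$ and by independent coins. Safety of $B$ therefore applies on this event, and bounds the last expression by $(M+\kappa)\Pr(\theta<x')$. The actions at the times $\theta<x'$ are distinct paid actions of plan phases. Summing over epochs proves (5).

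*Combining the bounds.* By (3) and (5), $V\le4M\Delta_1+2MX$. Hence

$$\Delta_1\ge\frac V{4M}-\frac X2.$$

Also $2\kappa/M\le\epsilon/2\le\rho-2/M$. Adding (2) to the bridge costs from Lemma 4.1 gives

$$\begin{aligned}
C_{\rm chain}&\le\Big(1+\rho+\frac{M^2}K\Big)V-\frac2M\Delta_1+(\kappa+3M^2K)X\\
&\le\Big(1+\rho-\frac1{4M^2}\Big)V+13M^6X .
\end{aligned}$$

By (4), $13M^6X\le(MV+\epsilon)/(8M^3)$, which completes the proof. ■

Let $\Gamma_u$ be the supremum over plans of the expected gain given $\mathcal H_u$, or 0 if that is larger.

**Lemma 4.3** *For every plan, the expected number of resets of $B$ in $(u,b)$ is at most $D$. Moreover, $\Gamma_u\le2M(D+1)$. There is a planner, which may decline the detour, with expected gain at least $\Gamma_u-1/(32M^3)$. It uses $N^{\mathrm{poly}(M)}$ operations and runs of ALG.*

PROOF Deferred to the appendix. ■

## 5 Near-Optimal Sensing Decisions

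A detour with a small gain may skip the starting points of much better detours. We limit this interference by taking detours rarely. Let $y=1/(64M^4D(D+1))$.

> PROCEDURE IMPROVE(ALG)
>
> 1. Follow the baseline $B$.
> 2. At the start, and after each reset of $B$ that is not strictly inside a detour, call the planner of Lemma 4.3 with probability $y$.
> 3. If it is called and does not decline, execute its detour and then resume following $B$.

*Figure 3: One round of improvement.*

**Theorem 5.1** *If ALG is $\rho$-good with $\epsilon\le\rho\le\kappa$, then IMPROVE(ALG) is $\big(\rho-y/(16M^2)\big)$-good.*

PROOF Each epoch of the new algorithm is an epoch of $B$, an epoch of a plan phase, or an epoch of ALG in a bridge, possibly cut short by a reset. In the first and third cases, the agent has the same information about the world as the run it follows, so safety is inherited. In the second case, safety follows from the guard and Lemma 3.1.

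Let $U$ consist of the start time and the reset times of $B$. Then $E|U|\le1+C_B\le2+MV$. The detours of the chain partition the run and begin at distinct times in $U$. Since $\Gamma_u\ge0$,

$$E\sum_{u\in U}\Gamma_u\ \ge\ C_B-C_{\rm chain}.$$

The new algorithm takes at most $yE|U|$ detours in expectation. By Lemma 4.3, these skip at most $yD\,E|U|$ times of $U$ in expectation, and each skipped time has $\Gamma_u\le2M(D+1)$. Every other time in $U$ yields expected gain at least $y(\Gamma_u-1/(32M^3))$. The new expected cost is therefore at most

$$(1-y)C_B+yC_{\rm chain}+y\Big(\frac1{32M^3}+2yMD(D+1)\Big)E|U| .$$

The bracket equals $1/(16M^3)$, so the last term is at most $y\big(V/(16M^2)+\epsilon/2\big)$. Now substitute $C_B\le(1+\rho)V+\epsilon$ and Theorem 4.2. The total is at most $\big(1+\rho-y/(16M^2)\big)V+\epsilon$. ■

PROOF OF THEOREM 2.1 Start with GREEDY and $\rho=\kappa$. Apply IMPROVE until $\rho\le\epsilon$. By Theorem 5.1 this takes at most $\lceil16M^2\kappa/y\rceil=\mathrm{poly}(M)$ rounds.

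Each round's algorithm runs the previous one $N^{\mathrm{poly}(M)}$ times. These runs are on the same instance, or on an instance whose horizon has one more clock. Testing a clock takes $\mathrm{poly}(N)$ operations, because it simulates only GREEDY. The total is $N^{\mathrm{poly}(M)}$ operations. ■

## 6 Limits of the Result

The following proposition shows that neither the bound on $\kappa$ nor the information returned by a reset can simply be dropped. It uses routine reductions from set cover, similar to one of Chawla *et al.* [2020].

**Proposition 6.1** *Consider change detection under an explicit HMM, with $T$ in unary, cost 1 per object sensed, and a given penalty per stale object per step. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has expected cost $O(V+1)$ in either of these cases:*

1. *Sensing returns logs, and $n$ is part of the input.*
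2. *There is one object, and sensing returns only whether it is stale.*

PROOF Deferred to the appendix. ■

## 7 Conclusion & Future Work

Under (A1)–(A3), with a posterior sampler and free observations that do not depend on actions, sequential sensing has an approximation scheme for every fixed reset cost. The guarantee holds against all adaptive policies and for arbitrary hidden dynamics. It covers any fixed number of arbitrarily dependent objects that keep change logs.

The result is a statement about complexity, and its exponent is far too large for practical use. It remains open whether the degree can be made independent of $\epsilon$. Actions may change the controlled state but not the free observations. Inequality (5) depends on this restriction, and removing it would extend the scheme to more general maintenance problems. We also compare with the best policy, and do not bound the distance to an oracle that sees every change.

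## 8 Appendix

### Proof of Lemma 4.1

Call one pass through steps 4–6 a *piece*. Fix a piece and condition on $\mathcal H_x$. By Lemma 2.3(a), the instance with horizon $\zeta$ has optimal cost at most $V_x-EV_\zeta$. Stopping ALG early only removes costs. The piece therefore has expected cost at most

$$(1+\rho)(V_x-EV_\zeta)+\epsilon+\kappa.\tag{6}$$

Consider a virtual run of GREEDY from $x$, in the true world and with independent coins. The event $\{\nu=t<\zeta\}$ depends only on the free observations and on coins that this run does not use. Given this event, Lemma 3.1 applied to the clock bounds the expected cost of the run in $(\nu,\zeta)$ by $K$. Force a reset at $\zeta$ and apply Lemma 2.3(b). This gives

$$E[V_\nu-V_\zeta]\le(K+\kappa)\Pr(\nu<\zeta).\tag{7}$$

By Lemma 3.1, the probability that the piece ends with a ring is at most $1/K$ times the expected cost of GREEDY in $(x,\nu]$. Proposition 3.2 with horizon $\nu$, together with Lemma 2.3(a), bounds its expected cost before $\nu$ by $(1+\kappa)(V_x-EV_\nu)$. Step $\nu$ adds at most $1+\kappa$, since this bounds the conditional expected cost of every step of GREEDY. Hence

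$$\Pr(\text{the piece ends with a ring})\le\frac M{2K}\,(V_x-EV_\nu+1).$$

Now sum over pieces, given $\mathcal H_v$, and let $I$ be their expected number. The differences $V_x-EV_\nu$ sum in expectation to $\Delta$. By safety of $B$, at most $M+1$ pieces end at a paid action of $B$ or at $\tau$. Thus $I\le M+1+\frac M{2K}(\Delta+I)$, and so

$$I\le2(M+1)+M\Delta/K.$$

At most $M+1$ pieces have $\nu<\zeta$. By (6) and (7), the expected cost of the bridge is at most

$$(1+\rho)\Delta+\frac M2(K+\kappa)(M+1)+\frac M2I\ \le\ \Big(1+\rho+\frac{M^2}K\Big)\Delta+3M^2K.\qquad■$$

### A stopping lemma

The planner needs optimal stopping with an error proportional to the mean of a bound on the payoffs, rather than to its maximum. We obtain this by weighting the expansion of Chen and Goldberg [2018].

**Lemma 8.1** *Let $F_1\subseteq\dots\subseteq F_m$ be a filtration whose continuations can be sampled. Let $\Xi\in[1,\Lambda]$ be a random variable, put $\Xi_t=E[\Xi\mid F_t]$, and let $Z_t$ be adapted with $|Z_t|\le\Xi_t$. Suppose that $Z_t$ and $\Xi_t$ can be estimated with mean absolute error $\xi$ from $\mathrm{poly}(m\Lambda/\xi)$ simulations. For $\eta\in(0,1/2]$ there is a randomized stopping rule $\theta$ that uses $(m\Lambda/\eta)^{O(1/\eta^2)}$ simulations and satisfies*

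$$EZ_\theta\ge\sup_{\theta'}EZ_{\theta'}-\eta\,E\Xi,$$

*where $\theta'$ ranges over the stopping times of $F$.*

PROOF Let $k=\lceil5/\eta\rceil$, and define

$$Y^1_t=\Xi_t-Z_t,\qquad \beta_j=\min_t\frac{Y^j_t}{\Xi_t},\qquad Y^{j+1}_t=Y^j_t-E[\Xi_m\beta_j\mid F_t].$$

Since $\beta_j\le Y_t^j/\Xi_t$, induction gives $0\le Y^{j+1}_t\le Y^j_t\le2\Xi_t$. So the $\beta_j$ are nonincreasing. At $t=m$ we have $Y^{k+1}_m=Y^1_m-\Xi_m\sum_{j\le k}\beta_j\ge0$. Therefore $\beta_k\le2/k$ on every path.

The process $Y^k+Z$ is a martingale, with mean $\mu$ say. Every stopping rule $\theta'$ has $EZ_{\theta'}=\mu-EY^k_{\theta'}\le\mu$.

Let $\theta$ be the first time at which an estimate of $Y^k_t/\Xi_t$ is at most $3/k$, or $m$ if there is none. Make all $m$ estimates accurate to $1/k$, except with total probability $1/(2k\Lambda)$. When they are accurate, $Y^k_\theta\le4\Xi_\theta/k$. Hence $EY^k_\theta\le(4E\Xi+1)/k\le\eta E\Xi$.

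It remains to compute the estimates. We clip all estimates to their known ranges. Then $\Xi_m\beta_j$ is a $\mathrm{poly}(\Lambda)$-Lipschitz function of the $2m$ values $Y^j_t,\Xi_t$. So mean error $\xi$ for $Y^{j+1}_t$ requires $O(\Lambda^2/\xi^2)$ sampled continuations, with mean error $\xi/\mathrm{poly}(m\Lambda)$ for those values along each. Unrolling $k$ levels gives the stated count. Markov's inequality gives the required confidence at the top level. ■

### Proof of Lemma 4.3

*Bounds for every plan.* Let $h$ be a history of the agent during the plan phase or at its exit. Let $R(h)$ be the expected cost of $B$, given $h$, from the first unplayed step through its next reset or $\tau$.

Any later epoch of $B$ inside the detour starts at a reset of $B$ before $v$, where the exit alarm did not ring. By Lemma 3.1 there are at most $D$ such resets in expectation. By safety, each of these epochs has conditional expected cost at most $M+\kappa\le2M$. The expected remaining cost of $B$ in the detour is therefore at most $R(h)+2MD$.

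At time $u$ we have $R\le2M$. So for every plan,

$$E[\text{cost of }B\text{ in }(u,b]\mid\mathcal H_u]\le2M(D+1).\tag{8}$$

This proves the first two claims of the lemma.

The plan phase has at most $D$ guarded epochs, so its expected remaining cost is at most $2MD$. By Lemmas 4.1 and 2.3(b), the expected cost of the bridge is at most $3M^2K$ plus $M$ times the expected cost of $B$ in $(v,b]$. Hence there is a constant $C=M^{O(1)}$, with $C\ge1$, such that every continuation from $h$ satisfies

$$\big|E[\text{remaining gain}\mid h]\big|\le C(1+R(h)).\tag{9}$$

*One stage.* Divide the plan phase into at most $D$ *stages*, each ending at an executed paid action or at $\tau$. We construct rules for the stages from last to first. Suppose that the later rules are fixed, and that the current stage starts after step $t_0$ with history $h_0$.

Let $\omega$ be the first step at which an agent that keeps proposing *idle* is forced to reset, or $\tau$ if there is none. Choosing a rule for this stage is a stopping problem with $m\le T+2$ indices:

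- For $t_0<t\le\omega$ with $t<\tau$, let $F_t$ be the idling agent's history just before its proposal at step $t$. Let $Z_t$ be the expected gain after $t_0$, given $F_t$, of proposing the best paid action now and then using the later rules.
- At all later indices, including a final one, let $F_t$ be its history through step $\omega$. Let $Z_t$ be the corresponding expected gain of having proposed *idle* throughout the stage and then using the later rules.

Let $\Xi^0$ be the idle cost in $(t_0,\omega)$ plus the cost of $B$ from step $t_0+1$ through its first reset after $\omega$, or $\tau$. Put $\Xi=2C(1+\Xi^0)$, which is at most $2C(1+2TL)$.

Given $F_t$, both $R$ and the expected absolute gain accumulated since $t_0$ are at most $E[\Xi^0\mid F_t]$. So (9) gives $|Z_t|\le E[\Xi\mid F_t]$. Lemma 3.1, applied to both alarms, and safety of $B$ give

$$E[\Xi^0\mid h_0]\le M+R(h_0)+2M(D+1).\tag{10}$$

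We estimate $Z_t$ and $E[\Xi\mid F_t]$ by sampling worlds and coins, and simulating $B$, the later rules and the bridge for each action. Apply Lemma 8.1. On stopping, propose the action with the best estimate, using enough samples to lose at most $\eta$ in expectation. The resulting rule is within $2\eta E[\Xi\mid h_0]$ of every other rule for this stage, when both are followed by the fixed later rules.

*All stages.* Take any plan, and replace its stages by ours one at a time, from last to first. Under that plan, each stage start has $E\,R(h_0)\le2M(D+1)$ by (8), where a stage that is not reached counts as zero. By (10), each replacement loses at most $\eta M^{O(1)}$. A suitable $\eta=M^{-O(1)}$ makes the total loss at most $1/(64M^3)$.

Finally, estimate the expected gain of our plan with mean error $1/(64M^3)$, and decline if the estimate is negative. The resulting expected gain is at least $\Gamma_u-1/(32M^3)$.

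The rule for each stage simulates the later rules $N^{\mathrm{poly}(M)}$ times, and there are $D=\mathrm{poly}(M)$ stages. This gives the stated running time. ■

### Proof of Proposition 6.1

Take a set cover instance with sets $S_1,\dots,S_k$, where $k\ge2$, a universe of size $q$, and a smallest cover of size $k^*$. Approximating $k^*$ within any constant factor is NP-hard [Dinur and Steurer, 2014].

In both constructions there are no free observations, and a rare *event* selects a uniform element $x$. For fixed coins, the *null run* is the algorithm's run when the event does not occur. We extract from the null run an index set $J$ whose size is at most that run's sensing cost.

*Case 1.* Use $k$ objects, penalty 1, and $T=qk^3$. The event has probability $1/k$. It changes, at step 1, every object $j$ with $x\in S_j$. There are no other changes.

One policy senses a smallest cover at step 1, and senses everything at step 2 if it found a change. Hence $V\le k^*+2$.

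Let $J$ be the set of objects sensed in the null run. If $J$ fails to cover some $x$, the event with that $x$ is never noticed. The expected cost for these coins is then at least $T/(kq)=k^2$.

*Case 2.* Use penalty $1/k$, and let $H=k^2$. The object changes at every odd step up to $2k+1$. These steps are followed by $H$ periods, each of length $kqH^2$. The event has probability $1/H$. It adds a change at each step $2j$ with $x\in S_j$, and one change at the first step of a uniformly chosen period.

One policy senses at steps $2j-1$ and $2j$ for each $j$ in a smallest cover, and at step $2k+1$. If it found a change at an even step, it also senses at the start of each period. Hence $V\le2k^*+4$.

Let $J$ be the set of $j$ for which the null run senses at both $2j-1$ and $2j$. Suppose that $J$ fails to cover $x$. Then the event with that $x$ produces the same results as the null run until the late change. A period in which the null run senses contributes at least $1-1/H\ge1/2$ to the expected cost. In any other period, a loss of $qH^2$ occurs with probability at least $1/(qH^2)$. The expected cost for these coins is therefore at least $k^2/2$.

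*Conclusion.* Both models are HMMs of polynomial size. In either case, an algorithm with expected cost $O(V+1)$ gives $E|J|=O(k^*)$, and $J$ is a cover except with probability $O(k^*/k^2)=O(1/k)$. Simulating its null run thus approximates set cover within a constant factor with constant probability. ■
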